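# How Fast Can Many Checking Rules Be Calibrated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster repeatedly announces probabilities for finitely many outcomes. An outcome-based checking rule selects periods by looking at past outcomes. A forecast-based rule also requires the forecast to lie in a given set. The error of a rule after $N$ selected periods is the gap between realized and forecast counts. Sandroni, Smorodinsky and Vohra showed that, for countably many rules, a randomized scheme makes every error $o(N)$, almost surely on every path. Later work gives $O(\sqrt{N\ln\ln N})$.

We keep the conclusion of Sandroni, Smorodinsky and Vohra and reduce every outcome-based error to $o(\varphi(N))$, for any prescribed $\varphi$ with $\varphi(N)/\ln N\to\infty$. Error $O(\ln N)$ cannot be guaranteed along with their conclusion. More generally, let $\varphi$ be nondecreasing, and let $\psi$ be a regular rate that is at most linear and grows faster than $\sqrt{N\ln\ln N}$. Forecast-based error $o(\psi)$ and outcome-based error $O(\varphi)$ can be guaranteed together, for every countable collection of rules, if and only if $\varphi(N)/\sum_{k\le N}\psi(k)^{-1}\to\infty$.

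> "... the data of most, if not all, of the experiments have been falsified so as to agree closely with Mendel's expectations." R. A. Fisher, *Has Mendel's Work Been Rediscovered?*

## 1 Introduction

Calibrated forecasts agree with the data in the long run. How close can the agreement be? Suppose there are two outcomes, $a$ and $b$. Measure the error by the number of $a$'s minus the sum of the probabilities announced for $a$. If a fair coin generates the data, a forecaster who truthfully announces 0.5 has a typical error of order $\sqrt N$ after $N$ periods.

It is easy to do better on this one count. The forecaster in the table below predicts that the last outcome will recur.

| outcome | a | a | b | a | b | b |
|---|---|---|---|---|---|---|
| forecast of a | 1 | 1 | 1 | 0 | 1 | 0 |
| error so far | 0 | 0 | −1 | 0 | −1 | −1 |

Her error never exceeds one in absolute value. But she is exposed by a tester who examines only the periods in which her forecast is at least 0.5. In those periods she always promises $a$, and the coin delivers it half of the time.

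There is a middle course. She can announce slightly more than 0.5 when the error is positive and slightly less when it is negative. This pulls the error toward zero, at the cost of a small bias in the periods the tester examines. Each kind of accuracy is thus paid for with the other.

This paper determines the terms of that exchange when the data are arbitrary and there are countably many checking rules. Rules may overlap in any way and may select periods very rarely. Each is judged against the number $N$ of periods that it has itself selected.

Our main result gives a scheme that calibrates all the forecast-based rules while the outcome-based errors grow barely faster than $\ln N$. The same bound holds for a forecast-based rule whenever the forecasts eventually keep away from the boundary of its set. With other parameters, the scheme retains the bound $O(\sqrt{N\ln\ln N})$ for all forecast-based rules and brings the outcome-based errors down to $o(\sqrt N)$. A converse, which uses just two rules, shows that the exchange is exact for regular rates above the iterated logarithm.

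### 1.1 Related Literature

Dawid (1982) proposed calibration as a standard for forecasts, and Oakes (1985) observed that deterministic schemes cannot always meet it. Foster and Vohra (1998) met it by randomizing. Lehrer (2001) treated countably many outcome-based rules. Sandroni, Smorodinsky and Vohra (2003), henceforth SSV, added the associated forecast-based rules. Their theorem has no rate.

Vovk and Shafer (2005) showed that a randomizing forecaster can keep the capital of any given gambler bounded. This yields error $O(\sqrt{N\ln\ln N})$ for countably many rules, which is the best almost sure bound we know in the setting of SSV. Noarov, Ramalingam, Roth and Xie (2025) give efficient finite-horizon bounds of order $\sqrt N$, up to logarithms. These results match the accuracy of true probabilities. Ours go below it. Dagan et al. (2025) and Collina, Lu, Noarov and Roth (2026) study a different quantity, the sum of absolute errors over all forecast values.

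Errors below $\sqrt N$ are known under weaker requirements. Angelopoulos, Jordan and Tibshirani (2025) remove bias by feedback, without conditioning on the announced forecast. Gupta and Ramdas (2022) obtain a fast rate for approximate calibration when the forecaster may issue two nearby forecasts. Qiao and Zheng (2024) bias the forecasts of a fair coin to make the distance from calibration small. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019) use a similar small tilt to reduce discrepancy.

Besides this tilt, we borrow three ideas. Lemma A.1 is the minimax argument of Vovk and Shafer. The division of periods into cells goes back to Ville (1939); see also Uspenskii, Semenov and Shen (1990). The lower bound looks for exceptional windows of data, as in Erdős and Rényi (1970). Our contribution is a correction whose size is controlled on every set of periods at once, together with the resulting trade-off and its converse.

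## 2 Definitions and Result

Let $S=\{1,\dots,n\}$, $n\ge2$, be the set of outcomes, and let $\Delta(S)$ be the set of forecasts. Write $I(i)$ for the $i$th unit vector and $\|\cdot\|$ for the Euclidean norm. In period $t\ge1$ a forecast $f_t\in\Delta(S)$ is announced, and then $s_t\in S$ is observed. A *path* is a sequence $s\in S^\infty$, and $s^t=(s_1,\dots,s_t)$.

**Definition 1** A *forecasting scheme* assigns, measurably, to each finite history of forecasts and outcomes a distribution from which the next forecast is drawn.

Once a path is fixed, "almost surely" refers to these draws.

**Definition 2** An *outcome-based checking rule* is a map $C$ from finite sequences of outcomes to $\{0,1\}$. For $D\subseteq\Delta(S)$, the *forecast-based checking rule* $C^D$ is active in period $t$ if $C(s^{t-1})=1$ and $f_t\in D$. We identify $C$ with $C^{\Delta(S)}$.

**Definition 3** For a rule $R$, let $R_t$ be 1 if it is active in period $t$ and 0 otherwise. Its *count* and *error* are
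$$N_T(R)=\sum_{t\le T}R_t,\qquad B_T(R)=\sum_{t\le T}R_t\,(I(s_t)-f_t).$$
The rule *has error* $o(g)$ if its count is bounded or $\|B_T(R)\|/g(N_T(R))\to0$. Error $O(g)$ is defined in the same way, with a finite upper limit in place of a zero limit.

The calibration score of SSV is $B_T/N_T$. So a rule is calibrated exactly when it has error $o(N)$. Our bounds are asymptotic: implied constants may depend on the rule, the path and the draws.

**Definition 4** A *gauge* is a positive function $\psi$ on the positive integers such that $\psi(N)/N$ is nonincreasing and $\psi(N)/\sqrt N$ is nondecreasing. We write
$$\Psi(N)=\sum_{k=1}^N\frac1{\psi(k)}.$$

The gauge of the iterated logarithm is $\lambda(N)=\sqrt{N\ln\ln(N+15)}$.

**Proposition 1** *Let $\psi$ be a gauge with $\liminf\psi/\lambda>0$, and let $\varphi$ be a positive function with $\varphi/\Psi\to\infty$. Let $\mathcal C$ be a countable collection of outcome-based rules and $\mathcal D$ a countable collection of subsets of $\Delta(S)$. There is a forecasting scheme such that on every path, almost surely, the following hold for all $C\in\mathcal C$ and $D\in\mathcal D$.*

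1. *$C^D$ has error $O(\psi)$. If $\psi/\lambda\to\infty$, it has error $o(\psi)$.*
2. *$C$ has error $o(\varphi)$.*
3. *$C^D$ also has error $o(\varphi)$ if the sequence of forecasts in the active periods of $C$ has no limit point on the boundary of $D$ relative to $\Delta(S)$.*

The proof is in section 4. For $\psi(N)=N$, part 1 is the theorem of SSV, and parts 2 and 3 allow any $\varphi$ with $\varphi(N)/\ln N\to\infty$. For $\psi=\lambda$, part 1 is the bound that follows from Vovk and Shafer. In that case $\Psi(N)$ has order $\sqrt{N/\ln\ln N}$, so one may take $\varphi(N)=\sqrt N$.

**Definition 5** A gauge is *regular* if there are positive integers $M_T\le T$, with $M_T\to\infty$, such that
$$\Psi(T)=O\!\left(\frac{M_T}{\psi(M_T)}\,\ln\frac{eT}{M_T}\right).$$

The gauges $N^\gamma$ with $1/2<\gamma<1$ are regular, with $M_T=T$. Gauges of order $N/(\ln N)^c$ with $c\ge0$ are regular, with $M_T=\lceil\sqrt T\rceil$.

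**Proposition 2** *Let $C$ be always active and let $D=\{q\in\Delta(S):q_1\ge1/2\}$. Fix any forecasting scheme.*

*(a) Let $\psi$ be a regular gauge with $\psi/\lambda\to\infty$. Let $\varphi$ be positive and nondecreasing, with $\liminf\varphi/\Psi<\infty$. There is a path on which the event "$C^D$ has error $o(\psi)$ and $C$ has error $O(\varphi)$" has probability zero.*

*(b) There is a path on which the event "$C^D$ has error $O(\lambda)$ and $C$ has error $o(N/\lambda(N))$" has probability zero.*

This is also proved in section 4. For nondecreasing $\varphi$, the two propositions determine which pairs of bounds can be guaranteed for all countable collections. Here are the main cases.

| forecast-based error | outcome-based error $O(\varphi)$ can be added if and only if |
|---|---|
| $o(N)$ | $\varphi(N)/\ln N\to\infty$ |
| $o(N/(\ln N)^c)$, $c>0$ | $\varphi(N)/(\ln N)^{c+1}\to\infty$ |
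| $o(N^\gamma)$, $1/2<\gamma<1$ | $\varphi(N)/N^{1-\gamma}\to\infty$ |

With forecast-based error $O(\lambda)$, the threshold is $\sqrt{N/\ln\ln N}$, up to a factor that grows arbitrarily slowly. We do not decide whether this last threshold is attained. The next example explains why smaller gauges are excluded.

**Example 1** *With $C$ and $D$ as in Proposition 2, and $D'$ the complement of $D$, no scheme guarantees error $o(\lambda)$ for both $C^D$ and $C^{D'}$.*

Let a fair coin choose between outcomes 1 and 2. Put $\sigma_t=1$ if $f_t\in D'$ and $\sigma_t=-1$ otherwise. The first coordinate of $B_T(C^{D'})-B_T(C^D)$ is at least $\sum_{t\le T}\sigma_t(\mathbf 1\{s_t=1\}-\frac12)$. This is one half of a simple random walk. The law of the iterated logarithm and Fubini's theorem give the claim.

## 3 Discussion

We comment on the source of the logarithm, on the scope of part 3 of Proposition 1, and on what small errors reveal about a forecaster.

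### 3.1 The Price of Forecast-Based Rules

Without forecast-based rules there is no logarithmic barrier. Form Ville's cells, as in section 4.2, from the outcome-based rules alone. In each cell, predict with certainty the last outcome seen in that cell. The error of a cell telescopes and has norm at most $\sqrt2$. If the capacities of the cells grow fast enough, every rule has error $o(\varphi)$, for any prescribed $\varphi\to\infty$. By Proposition 2, calibrating a single forecast-based rule raises this threshold to $\ln N$.

### 3.2 Calibration and Statistical Inference

Suppose the data come from a time-homogeneous Markov chain of unknown finite order. Let $\mathcal C$ contain, for each finite word, the rule that is active just after that word. Let $\mathcal D$ contain the sets $\{q:q_i\ge r\}$ with $i\in S$ and $r$ rational.

Take a word as long as the order of the chain, and let $r$ exceed the probability of $i$ after that word. By the martingale strong law, the corresponding forecast-based rule can be calibrated only if it is active finitely often. Hence, almost surely, every limit point of our forecasts is one of the finitely many transition vectors. Part 3 then gives error $o(\varphi)$ for every rule $C^D$ in the collection such that the boundary of $D$ misses those vectors.

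### 3.3 Testing Knowledge

On a fair coin, the truthful forecaster has a typical overall error of order $\sqrt T$. An ignorant forecaster can have error $o((\ln T)^2)$ while calibrating every rule in the collection. A tester who ranks calibrated forecasters by overall error will therefore tend to prefer the ignorant one.

The proof of Proposition 2 uses independent outcomes whose laws do not depend on the scheme. Its limits thus also bind a forecaster who knows those laws and is willing to misreport them.

## 4 Proof of Main Result

Rescaling a gauge changes neither proposition, so assume $\psi(1)=1$. Then $\psi$ is nondecreasing and $\sqrt N\le\psi(N)\le N$. Consequently $1\le\Psi(N)\to\infty$ and $\Psi(2N)\le2\Psi(N)$.

### 4.1 Preliminary results

Our scheme draws a *draft* $p_t\in\Delta(S)$ and then corrects it. A *bet* is a sequence of factors $F_t(p_1,s_1,\dots,p_t,s_t)\in(0,2]$, each of which has mean at most 1 when $s_t$ is drawn from $p_t$ and the other arguments are fixed.

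**Lemma A.1** *Let $F^\alpha$ be countably many bets, with positive summable weights $\pi_\alpha$. The drafts can be drawn from finite sets so that on every path, almost surely, there is a finite $\Lambda\ge0$ with*
$$\sum_{t\le T}\ln F^\alpha_t\le\Lambda+\ln(1/\pi_\alpha)\quad\text{for all }\alpha\text{ and }T.\tag{1}$$

**Proof:** Let $W_T=\sum_\alpha\pi_\alpha\prod_{t\le T}F_t^\alpha$. Given the past, write $G(p,i)$ for the value of $W_t/W_{t-1}$ when $p_t=p$ and $s_t=i$. Then $0<G\le2$, and $G(p,\cdot)$ has mean at most 1 under $p$.

Let $Q_t$ be a finite set within $\ell_1$-distance $2^{-t}$ of every point of $\Delta(S)$. Against any distribution of $i$, a nearest $p\in Q_t$ holds the mean of $G$ to $1+2^{1-t}$. By the minimax theorem, some distribution on $Q_t$ does so against every $i$. Draw $p_t$ from it.

On each path, $W_T/\prod_{t\le T}(1+2^{1-t})$ is now a nonnegative supermartingale. So $\sup_TW_T<\infty$ almost surely, which gives (1). ∎

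**Lemma A.2** *Let $R_t\in\{0,1\}$ be determined before $s_t$, and put $N_T=\sum_{t\le T}R_t$. Suppose (1) holds for the factors*
$$1\pm2^{-h}R_t\,(I(s_t)-p_t)_i,\qquad i\in S,\ h=1,2,\dots,$$
*with weights proportional to $h^{-2}$. Then $\sum_{t\le T}R_t(I(s_t)-p_t)=O(\lambda(N_T))$.*

**Proof:** We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. So each coordinate of the sum is at most
$$2^{-h}N_T+2^h(\Lambda'+2\ln h)$$
in absolute value, where $\Lambda'$ does not depend on $h$ or $T$. For large $N_T$, choose $h$ with $2^{-h}\le\lambda(N_T)/N_T<2^{1-h}$. Then $h\le1+\log_2N_T$, and both terms are $O(\lambda(N_T))$. ∎

Corrections are computed by *accounts*. An account has a parameter $\eta\in(0,1]$ and a real balance $x$, initially zero. Its *speeds* and *widths* are
$$\theta_r=\eta\,\frac{\psi(2^r)}{2^r},\qquad d_r=\frac{320}{\theta_r},\qquad r=0,1,\dots$$
Note that $\theta_0=\eta$ and $\theta_r/2\le\theta_{r+1}\le\theta_r$.

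At the $\nu$th visit to the account, put $m=\lfloor\log_2\nu\rfloor$. Let $y_{m+1}=0$, and let $y_r=d_r+\dots+d_m$ for $0\le r\le m$. For $1\le r\le m$, *zone* $r$ consists of the balances with $y_{r+1}\le|x|<y_r$. Zone 0 consists of those with $|x|\ge y_1$. Thus zone $m$ is central, and the speeds rise as one moves outward.

A visit proceeds as follows. A number $v\in[0,1]$ is given. If the balance is in zone $r$, the account issues the correction
$$u=\theta_r\,v\,\operatorname{sgn}(x).$$
Then a shock $\xi\in[-1,1]$ arrives, and the balance becomes $x+\xi-u$.

The next lemma shows that a large balance, or heavy use of high speeds, makes some bet profitable.

**Lemma A.3** *Fix an integer $\ell\ge0$ and $\tau\in(0,1]$. Each visit can be given a factor $F\in(0,2]$, a function of $(\nu,x,v,\xi)$, whose mean is at most 1 whenever $E\xi=0$ and $E\xi^2\le v$, so that the following hold after any number $\nu\ge1$ of visits. Sums run over these visits, and $x$ is the resulting balance.*

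*(a) If $\ell=0$ and $\tau=\eta$, then*
$$\sum\ln F\ge\frac{\eta|x|}{320}-3\Psi(\nu).$$

*(b) If $\tau\ge\theta_\ell$, then*
$$\sum\ln F\ge\frac\tau{320}\left(\frac18\sum(|u|-\tau)^+-5\eta\,\psi(2^\ell)\right).$$

**Proof:** Put $\kappa=\tau/320$ and
$$a_r=\min\{1,\ \theta_r/\tau,\ 4^{\ell-r}\}.$$
Then $a_r/4\le a_{r+1}\le a_r$ and $\tau a_r\le\theta_r$.

For each $m$, define an even convex function $H_m$ with $H_m(0)=0$ as follows. On $[0,\infty)$ its derivative equals 0 at 0 and $a_r$ at $y_r$, for $0\le r\le m$. The derivative is linear between these points and constant beyond $y_0$.

We first check that $H_{m+1}\le H_m$, by comparing derivatives at $z\ge0$.

- If $z\le d_m$, then $H'_{m+1}(z)=a_{m+1}z/d_{m+1}\le a_mz/d_m=H'_m(z)$.
- If $d_m\le z\le d_m+d_{m+1}$, then $H'_{m+1}(z)\le a_m\le H'_m(z)$.
- For larger $z$, we have $H'_{m+1}(z)=H'_m(z-d_{m+1})\le H'_m(z)$.

Now consider a visit that starts at $x$ in zone $r$, and let $Y=H_m(x+\xi-u)-H_m(x)$. The balance moves by at most 2, so $|Y|\le2$. The move stays within zone $r$ and its neighbors. There $|H_m'|\le4a_r$, and $H_m'$ has Lipschitz constant at most $8a_r/d_r=a_r\theta_r/40$.

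If $E\xi=0$ and $E\xi^2\le v$, then $E(\xi-u)^2\le2v$. Therefore
$$EY\le-|H'_m(x)|\,\theta_rv+\frac{a_r\theta_rv}{40},\qquad \kappa\,EY^2\le32\kappa a_r^2v\le\frac{a_r\theta_rv}{10}.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\ln Ee^{\kappa Y}\le\kappa\left(\frac{a_r}8-|H'_m(x)|\right)\theta_rv\le\kappa\left(a_m\theta_m-\frac{a_r|u|}8\right).$$
For $r<m$, the last step uses $|H'_m(x)|\ge a_{r+1}\ge a_r/4$. For $r=m$, it uses only $|u|\le\theta_mv\le\theta_m$. Thus
$$F=\exp\left\{\kappa\left(Y+\frac{a_r|u|}8-a_m\theta_m\right)\right\}$$
has mean at most 1. It also lies in $(0,2]$.

Because $H_{m+1}\le H_m$, the sum of the $Y$'s is at least the final value $H_m(x)$. At most $2^m$ visits share a value of $m$, so the terms $a_m\theta_m$ add up to at most
$$\eta\sum_{m\ge0}\psi(2^m)\min\{1,4^{\ell-m}\}\le\eta\,\psi(2^\ell)\left(\sum_{h\ge0}2^{-h/2}+\sum_{h\ge1}2^{-h}\right)\le5\eta\,\psi(2^\ell).$$
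Both properties of a gauge were used here. Hence
$$\sum\ln F\ge\kappa\left(H_m(x)+\frac18\sum a_r|u|-5\eta\,\psi(2^\ell)\right).\tag{2}$$

In case (a) we have $a_0=1$, so $H_m(x)\ge|x|-y_0$. Since $\psi$ is nondecreasing,
$$\kappa y_0=\sum_{r=0}^m\frac{2^r}{\psi(2^r)}\le2\Psi(2^m)\le2\Psi(\nu).$$
Also $5\kappa\eta\le1\le\Psi(\nu)$. So (2) gives (a).

In case (b), $|u|>\tau$ implies $\theta_r>\tau\ge\theta_\ell$. Then $r<\ell$ and $a_r=1$. So $a_r|u|\ge(|u|-\tau)^+$ at every visit, and (2) gives (b). ∎

The last lemma is needed only for Proposition 2.

**Lemma A.4** *There is an absolute constant $c>0$ with the following property. Let $1\le M\le T$ and $0<\delta\le1/8$, and put*
$$L=\ln(eT/M),\qquad w=\lceil(1+L/160)/\delta^2\rceil.$$
*Suppose that in the periods $T/2<t\le T$ outcome 1 occurs independently with probability $\frac12-\delta$. Cut these periods into as many disjoint windows of $w$ consecutive periods as possible. Call a window* lucky *if outcome 1 occurs in it at least $(\frac12+\delta)w$ times, and let $X$ be the number of lucky windows. Then $P(Xw\ge cM)\to1$ as $M\delta^2\to\infty$, uniformly in the other parameters.*

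**Proof:** Let $P$ be the law of one window, and let $Q$ be its law when outcome 1 has probability $\frac12+2\delta$. Since $\delta^2w\ge1$, Chebyshev's inequality gives $Q(\text{lucky})\ge1/2$. The relative entropy satisfies
$$Q(\text{lucky})\ln\frac1{P(\text{lucky})}-\ln2\le\mathrm{KL}(Q\|P)\le\frac{9\delta^2w}{1/4-\delta^2}\le40\delta^2w.$$
The first inequality is data processing, and the second is the chi-square bound for each period. As $\delta^2w\le2+L/160$, we obtain $P(\text{lucky})\ge c_0e^{-L/2}$ with $c_0=e^{-162}$.

Next, $w\le3L/\delta^2$, $T=Me^{L-1}$ and $e^{L/2}\ge L$. So
$$(T/w)\,e^{-L/2}\ge M\delta^2/(3e).$$
For large $M\delta^2$ there are at least $T/(4w)$ windows, and the binomial variable $X$ has mean at least $c_0Te^{-L/2}/(4w)\ge c_0M\delta^2/(12e)$. By Chebyshev's inequality, $X$ exceeds half its mean with probability tending to one. Since $Te^{-L/2}\ge M/2$, we may take $c=c_0/16$. ∎

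### 4.2 Description of the forecasting scheme

Add $\Delta(S)$ to $\mathcal D$. List the pairs in $\mathcal C\times\mathcal D$ as $(C_j,D_j)$, $j\ge1$, with repetitions if necessary. Since $\varphi/\Psi\to\infty$, there are positive integers $c_1,c_2,\dots$ such that
$$\varphi(N)\ge10^k\,\Psi(N)\quad\text{whenever }N\ge c_k/2.\tag{3}$$

A *cell* of depth $k\ge1$ is a binary word of length $k$. It is *full* once $c_k$ periods have been assigned to it. It holds one account, with parameter $\eta=4^{-k}$, for each pair of outcomes $i<i'$.

Given the past and the draft $p_t$, period $t$ runs as follows.

1. Form the infinite word with letters $\beta_{t,j}=C_j(s^{t-1})\,\mathbf 1\{p_t\in D_j\}$, $j\ge1$. Assign the period to the shortest nonempty prefix of this word that is not full.

2. Visit each account of that cell with $v=p_{t,i}\,p_{t,i'}$, and call its correction $u_t^{ii'}$. Announce
$$f_t=p_t+\sum_{i<i'}u_t^{ii'}\,(I(i)-I(i')).$$

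3. After observing $s_t$, give each of these accounts the shock
$$\xi_t^{ii'}=\mathbf 1\{s_t=i\}\,p_{t,i'}-\mathbf 1\{s_t=i'\}\,p_{t,i}.$$

The coordinates of $f_t$ sum to one, and $f_{t,i}\ge p_{t,i}-\sum_{i'\ne i}p_{t,i}p_{t,i'}\ge0$. So $f_t$ is a forecast. If $s_t$ has law $p_t$, the shock has mean zero and second moment $v(p_{t,i}+p_{t,i'})\le v$, as Lemma A.3 requires.

A direct computation gives $I(s_t)-p_t=\sum_{i<i'}\xi_t^{ii'}(I(i)-I(i'))$. Hence, if $x^{ii'}$ are the balances of a cell after period $T$,
$$\sum_{t\le T\text{ assigned to the cell}}(I(s_t)-f_t)=\sum_{i<i'}x^{ii'}\,(I(i)-I(i')).\tag{4}$$
Cells of a given depth receive finitely many periods in all, and corrections at depth $k$ have size at most $4^{-k}$. Therefore
$$\|f_t-p_t\|\to0.\tag{5}$$

The cell, the corrections and $f_t$ are all determined by the past and $p_t$. So each of the following is a bet.

- **Type I.** For each account, use the factors of Lemma A.3(a) when it is visited, and 1 otherwise. The weight is $4^{-k}$, where $k$ is the depth of its cell.

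- **Type II.** For each pair $i<i'$ and integers $J\ge1$ and $\ell\ge0$, put $\tau=2^{-J}\psi(2^\ell)/2^\ell$. If the current cell has depth at least $J$, use the factor of Lemma A.3(b) for its account $(i,i')$. Otherwise use 1. The condition $\tau\ge\theta_\ell$ holds because $\eta\le4^{-J}$. The weight is $2^{-J}(\ell+1)^{-2}$.

- **Type III.** For each $j$, use the bets of Lemma A.2 with $R_t=C_j(s^{t-1})\mathbf 1\{f_t\in D_j\}$. The weights are $2^{-j}h^{-2}$.

The weights are summable. Draw the drafts by Lemma A.1.

This procedure remembers its past drafts. To obtain a scheme in the sense of Definition 1, draw $f_t$ from its conditional law given the earlier announced forecasts along $s^{t-1}$. All supports are finite, so this is well defined and requires no measurability of the sets $D_j$. On each path it gives the same law to the announced forecasts.

### 4.3 Proof of proposition 1

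Fix a path and a realization on which (1) holds.

*Part 1.* Fix a pair $i<i'$ and omit it from the notation. The parameters $\eta$ of the cells of depth at least $J$ sum to $2^{1-J}$. Add the bounds of Lemma A.3(b) over these cells and apply (1) to a bet of Type II. This gives
$$\sum_{t\text{ at depth}\ge J}(|u_t|-\tau)^+\le80\cdot2^{-J}\psi(2^\ell)+\frac{2560}\tau\,\bigl(\Lambda+J+2\ln(\ell+1)\bigr).$$

Let $E$ be any set of $N\ge1$ periods, and choose $\ell$ with $2^\ell\le N<2^{\ell+1}$. Then $\tau N\le2^{1-J}\psi(N)$ and $1/\tau\le2^JN/\psi(N)$. Only finitely many periods have depth below $J$. Using $|u_t|\le\tau+(|u_t|-\tau)^+$ for the others, we obtain
$$\sum_{t\in E}|u_t|\le82\cdot2^{-J}\psi(N)+K_J\left(1+\frac{\lambda(N)^2}{\psi(N)}\right).\tag{6}$$
Here $K_J$ is finite and does not depend on $E$ or $N$.

Taking $J=1$ shows that the left side of (6) is $O(\psi(N))$. If $\psi/\lambda\to\infty$, divide by $\psi(N)$, let $N\to\infty$, and then let $J\to\infty$. The left side is then seen to be $o(\psi(N))$, uniformly in $E$.

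For $R=C_j^{D_j}$, write
$$B_T(R)=\sum_{t\le T}R_t(I(s_t)-p_t)-\sum_{t\le T}R_t(f_t-p_t).$$
The first sum is $O(\lambda(N_T(R)))$ by Lemma A.2. To bound the second, apply (6) to each pair of outcomes, with $E$ the set of active periods up to $T$. This proves part 1.

*Parts 2 and 3.* The relative boundary of $\Delta(S)$ is empty, so part 2 is a case of part 3. Let $R=C_j^{D_j}$ satisfy the condition of part 3, and suppose it is active infinitely often.

If exactly one of $p_t$ and $f_t$ lies in $D_j$, the segment joining them meets the boundary of $D_j$. By (5) and compactness, this happens in only finitely many active periods of $C_j$. So $R_t=\beta_{t,j}$ for all large $t$. Put $N=N_T(R)$ and $N'=\sum_{t\le T}\beta_{t,j}$. Then $N'\le2N$ for large $T$.

Call a cell *relevant* if its depth is at least $j$ and its $j$th letter is 1. With finitely many exceptions, the active periods of $R$ are exactly the periods assigned to relevant cells. Let $k=k(T)$ be the greatest depth of a relevant cell used by period $T$. Capacities are finite, so $k\to\infty$.

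By period $T$, a relevant cell of depth $k'$ has been visited at most $N'$ times. By Lemma A.3(a) and the bets of Type I, each of its balances satisfies
$$|x|\le320\cdot4^{k'}\bigl(3\Psi(N')+\Lambda+k'\ln4\bigr).$$
There are $2^{k'}$ cells of depth $k'$. Summing (4) over the relevant cells gives
$$\|B_T(R)\|=O\bigl(k\,8^k\,\Psi(N')\bigr)=O\bigl(9^k\,\Psi(N)\bigr).$$

When $k>j$, take a relevant cell of depth $k$ that has been used. Its prefix of length $k-1$ is relevant and full. Hence $N'\ge c_{k-1}$, and so $N\ge c_{k-1}/2$. By (3), $\varphi(N)\ge10^{k-1}\Psi(N)$. It follows that $\|B_T(R)\|/\varphi(N)=O(0.9^k)\to0$. ∎

### 4.4 Proof of proposition 2

We construct independent outcomes under which the event in question has probability zero. Fubini's theorem then supplies the path.

Fix a sequence $k_1,k_2,\dots$ of integers at least 8 in which every such integer occurs infinitely often. Stage $h$ consists of the periods $T_{h-1}<t\le T_h$, where $T_0=0$. Within a stage, write $T=T_h$ and $k=k_h$, and set
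$$\text{for (a):}\quad M=M_T,\ \ \delta=\frac{\psi(M)}{kM};\qquad\qquad\text{for (b):}\quad M=T,\ \ \delta=\frac{k\lambda(T)}T.$$
In each period $t$ of the stage, outcome 1 has probability $\mu_t=\frac12-\delta$, and otherwise the outcome is 2. Define $L$, $w$ and $X$ as in Lemma A.4.

In both cases $M\to\infty$ and $M\delta^2\to\infty$ as $T\to\infty$ with $k$ fixed. So we can choose $T_h$ large enough that
$$\delta\le1/8,\qquad M\ge2T_{h-1},\qquad P(Xw\ge cM)\ge1-2^{-h}.$$
For (a), the hypotheses on $\varphi$ and $\psi$ give a constant $K$ and infinitely many $T$ with
$$\varphi(T)\le KLM/\psi(M).\tag{7}$$
We choose every $T_h$ among these. By the Borel–Cantelli lemma, almost surely $Xw\ge cM$ in all late stages.

Let $R=C^D$ and $N_T=N_T(R)$, and put
$$A_T=\sum_{t\le T}R_t\,(f_{t,1}-\mu_t).$$
Every term is nonnegative, and an active period contributes at least the $\delta$ of its stage.

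Use the factors of Lemma A.2, with $p_t$ the true law of $s_t$. Under the joint law of outcomes and forecasts, the weighted sum of their products is a nonnegative martingale. So (1) holds almost surely, and
$$A_T+B_T(R)_1=\sum_{t\le T}R_t\,(\mathbf 1\{s_t=1\}-\mu_t)=O(\lambda(N_T)).\tag{8}$$

In every period,
$$\mathbf 1\{s_t=1\}-f_{t,1}\ \ge\ \mathbf 1\{s_t=1\}-\tfrac12-R_t\,(f_{t,1}-\mu_t).$$
Thus the changes in $B_t(C)_1$ across the lucky windows of a stage total at least $X\delta w-A_T$. If $A_T\le c\delta M/2$ and $Xw\ge cM$, some window shows a rise of at least $\delta w/2$. At one of its two ends, $|B_t(C)_1|\ge\delta w/4$. So in all late stages,
$$A_T\le\frac{c\delta M}2\quad\Longrightarrow\quad\|B_t(C)\|\ge\frac L{640\,\delta}\ \text{ for some }t\text{ with }\lfloor T/2\rfloor\le t\le T.\tag{9}$$

*(a)* Suppose $R$ has error $o(\psi)$. By (8), either $N_T$ and $A_T$ are bounded, or $A_T=o(\psi(N_T))$. Fix $k$ and consider the stages with $k_h=k$.

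If $N_T>M$ at the end of such a stage, at least half of the active periods lie in the stage. Since $\psi(N)/N$ is nonincreasing,
$$A_T\ge\delta N_T/2\ge\psi(N_T)/(2k).$$
This can happen only finitely often. So eventually $N_T\le M$, and $A_T=o(\psi(M))=o(\delta M)$ along these stages.

By (9), (7) and the monotonicity of $\varphi$, there are arbitrarily large $t$ with
$$\|B_t(C)\|\ge\frac{kLM}{640\,\psi(M)}\ge\frac{k\,\varphi(t)}{640K}.$$
Since $k$ is arbitrary, $C$ does not have error $O(\varphi)$.

*(b)* Suppose $R$ has error $O(\lambda)$. By (8), there is a finite $K'$ with $A_T\le K'\lambda(T)$ for all $T$. Fix $k\ge8$ with $ck\ge2K'$. In every stage with $k_h=k$ we have $\delta M=k\lambda(T)$, so the premise of (9) holds. Hence there are arbitrarily large $t$ with
$$\|B_t(C)\|\ge\frac T{640\,k\,\lambda(T)}\ge\frac t{640\,k\,\lambda(t)}.$$
So $C$ does not have error $o(N/\lambda(N))$. ∎

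## References

Angelopoulos, A. N., M. I. Jordan and R. J. Tibshirani (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.

Collina, N., J. Lu, G. Noarov and A. Roth (2026). Optimal lower bounds for online multicalibration. arXiv:2601.05245.

Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg and P. Okoroafor (2025). Breaking the $T^{2/3}$ barrier for sequential calibration. *Symposium on Theory of Computing*. arXiv:2406.13668.

Dawid, A. P. (1982). The well-calibrated Bayesian. *Journal of the American Statistical Association* 77, 605–610.

Dwivedi, R., O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174, 103–131.

Erdős, P. and A. Rényi (1970). On a new law of large numbers. *Journal d'Analyse Mathématique* 23, 103–111.

Foster, D. P. and R. V. Vohra (1998). Asymptotic calibration. *Biometrika* 85, 379–390.

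Gupta, C. and A. Ramdas (2022). Faster online calibration without randomization: interval forecasts and the power of two choices. *Conference on Learning Theory*. arXiv:2204.13087.

Lehrer, E. (2001). Any inspection is manipulable. *Econometrica* 69, 1333–1347.

Noarov, G., R. Ramalingam, A. Roth and S. Xie (2025). High-dimensional prediction for sequential decision making. *International Conference on Machine Learning*.

Oakes, D. (1985). Self-calibrating priors do not exist. *Journal of the American Statistical Association* 80, 339.

Qiao, M. and L. Zheng (2024). On the distance from calibration in sequential prediction. *Conference on Learning Theory*. arXiv:2402.07458.

Sandroni, A., R. Smorodinsky and R. V. Vohra (2003). Calibration with many checking rules. *Mathematics of Operations Research* 28, 141–153.

Uspenskii, V. A., A. L. Semenov and A. Shen (1990). Can an individual sequence of zeros and ones be random? *Russian Mathematical Surveys* 45(1), 121–189.

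Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.

Vovk, V. and G. Shafer (2005). Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society, Series B* 67, 747–763.
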